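\documentclass[10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[hidelinks]{hyperref}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\hp}{\widehat\phi}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title[Hanner's inequality for many matrices]{Hanner's inequality for many matrices in Schatten classes of large exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that for every real $p$ above an absolute constant, Hanner's inequality holds for any number of elements of the Schatten class $\cS_p$, with either Rademacher or Steinhaus coefficients. Some restriction on $p$ is necessary: three $2\times2$ matrices violate the Rademacher version when $2<p<3$ and the Steinhaus version when $2<p<4$.
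\end{abstract}

\maketitle

\begin{footnotesize}
\noindent{\em 2020 Mathematics Subject Classification.} Primary 47A30; Secondary 46B20, 60E15.

\noindent{\em Key words.} Schatten classes, Hanner's inequality, Rademacher and Steinhaus sums, complex interpolation.
\end{footnotesize}

\section{Introduction and the main results}

Hanner \cite{Ha} found the modulus of convexity of $L_p$ by proving that
\begin{equation}\label{eq:Hanner}
\|f+g\|_p^p+\|f-g\|_p^p\leq\big(\|f\|_p+\|g\|_p\big)^p+\big|\|f\|_p-\|g\|_p\big|^p
\end{equation}
for $p\geq2$, with the opposite inequality for $1\leq p\leq2$. This paper brings together two extensions of his result.

The first allows \emph{many} functions. Throughout, $d\in\{1,2\}$ and $\xi_1,\xi_2,\dots$ are independent random variables, uniform on $\{-1,1\}$ if $d=1$ (Rademacher) and on the unit circle in $\C$ if $d=2$ (Steinhaus). The inequality
\begin{equation}\label{eq:functions}
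\E\Big\|\sum_{k=1}^n\xi_kf_k\Big\|_p^p\leq\E\Big|\sum_{k=1}^n\xi_k\|f_k\|_p\Big|^p,\qquad f_1,\dots,f_n\in L_p,
\end{equation}
is due to Schechtman \cite{Sch} for $d=1$, $p\geq3$, and to Jenkins and Tkocz \cite{JT} for $d=2$, $p\geq2$ (they also treat spheres of higher dimension). Both proofs show that the function
\begin{equation}\label{eq:Phi}
\Phi(x)=\E\Big|\sum_{k=1}^n x_k^{1/p}\xi_k\Big|^p
\end{equation}
is concave on $\R_+^n$, and then integrate over the underlying measure space.

The second replaces functions with \emph{matrices}, or more generally with operators from the Schatten class $\cS_p$, whose norm is $\|A\|_p=(\tr|A|^p)^{1/p}$. Ball, Carlen and Lieb \cite{BCL} proved \eqref{eq:Hanner} in $\cS_p$ for $p\geq4$ and conjectured it for $p\geq2$. Hein\"avaara \cite{He2} confirmed the conjecture by showing that the real span of any two elements of $\cS_p$ embeds isometrically in $L_p$. Kumar and Meka \cite{KM} have recently given an elementary proof for $p\geq3$. All these arguments concern two matrices, and the embedding fails for three \cite{He1}.

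Does \eqref{eq:functions} hold for many matrices? If $p$ is an even integer, it does: one expands the trace and applies H\"older's inequality to each term. Such termwise bounds need not survive at other exponents. For instance, the Hardy--Littlewood majorant inequality has the same proof for even $p$ and is false for every other $p>2$, however large \cite{Bo}. As far as we know, the question was open for every $n\geq3$ and every $p>2$ which is not an even integer. Our main result answers it for all large $p$.

\begin{theorem}\label{thm:main}
There is an absolute constant $p_0$ with the following property. Let $d\in\{1,2\}$ and let $p\geq p_0$ be real. For every $n\geq1$ and $A_1,\dots,A_n\in\cS_p$, we have
\begin{equation}\label{eq:main}
\E\Big\|\sum_{k=1}^n\xi_kA_k\Big\|_p^p\leq\E\Big|\sum_{k=1}^n\xi_k\|A_k\|_p\Big|^p.
\end{equation}
\end{theorem}

The constant $p_0$ depends neither on the number of the matrices nor on their size. Equality holds when the $A_k$ are multiples of one operator. One cannot take $p_0=2$, and there is no reverse inequality for $p<2$.

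\begin{theorem}\label{thm:fail}
Inequality \eqref{eq:main} fails for some three real symmetric $2\times2$ matrices if $d=1$ and $2<p<3$, and also if $d=2$ and $2<p<4$. For $1\leq p<2$ and either value of $d$, its reverse fails for some three such matrices.
\end{theorem}

In particular, for $2<p<3$ the space $\cS_p$ satisfies Hanner's inequality for two vectors but not for three. We have not computed a value of $p_0$. We conjecture that the true thresholds are $3$ for $d=1$ and $4$ for $d=2$.

Section 2 contains the proofs. Section 3 gives consequences for unconditional sequences and sums of independent random matrices, and discusses the remaining exponents.

\section{Proofs}

\subsection{Overview}
Let $X$ be the random sum, made Hermitian, and write $\|X\|_p^p=\||X|^\alpha X^m\|_2^2$ with $m$ an integer and $0\leq\alpha<1$. We embed $X^m$ in an analytic family for which interpolation loses nothing in the scalar case. This bounds the difference of the two sides of \eqref{eq:main} from below by a sum of defects in H\"older's inequality, indexed by Fourier frequencies. The low frequencies contribute nonnegative terms, whereas the high ones may contribute negative terms. We compare both parts with one quantity $\Delta$, built from products of six matrices. In a common normalisation, the first part is at least $cm^{-6}\Delta$ and the second is at most $C2^{-m/2}\Delta$ in absolute value.

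The letters $C,c$ denote positive absolute constants which may change from line to line. In the proof of Theorem \ref{thm:main} we assume that $m$ exceeds a sufficiently large absolute constant.

\subsection{An equivalent form}
By approximation, we may assume that the $A_k$ are invertible matrices of the same finite size. Let $a_k=\|A_k\|_p$ and normalise so that $\sum a_k^2=1$. Write
\[
q=\frac p2=m+\alpha,\qquad
B_k=\frac{1}{2^{1/p}a_k}\begin{pmatrix}0&A_k\\A_k^*&0\end{pmatrix}=U_kR_k^{1/q}.
\]
Here $R_k=|B_k|^q$ is positive definite with $\|R_k\|_2=1$, and $U_k$ is a Hermitian unitary which commutes with $R_k$.

Let $\Gamma=\{0,1\}^n$, with addition modulo $2$, if $d=1$, and let $\Gamma=\Z^n$ if $d=2$. Its standard generators are $e_1,\dots,e_n$. For $\gamma\in\Gamma$, put
\[
\xi^\gamma=\prod\xi_k^{\gamma_k},\qquad|\gamma|=\sum|\gamma_k|,\qquad a^\gamma=\prod a_k^{|\gamma_k|},\qquad\gamma!=\prod|\gamma_k|!.
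\]
Fourier coefficients are $\widehat f(\gamma)=\E f\xi^{-\gamma}$. The block matrices $\Xi_\gamma=\mathrm{diag}(\xi^\gamma I,\xi^{-\gamma}I)$ satisfy
\begin{equation}\label{eq:Parseval}
B_k\Xi_\gamma=\Xi_{-\gamma}B_k,\qquad\E\Big\|\sum_\gamma\Xi_\gamma Y_\gamma\Big\|_2^2=\sum_\gamma\|Y_\gamma\|_2^2
\end{equation}
for deterministic matrices $Y_\gamma$. Set
\[
X=\sum a_k\Xi_{e_k}B_k,\qquad S=\sum a_k\xi_k,\qquad\mu_N=\E|S|^{2N}.
\]
The matrix $X$ is Hermitian, and \eqref{eq:main} says that $\E\|X\|_p^p\leq\E|S|^p$. The sequence $(\mu_N)$ is log-convex with $\mu_0=\mu_1=1$, so it is nondecreasing.

For a \emph{word} $w=k_1\dots k_N$ in the letters $1,\dots,n$, let
\[
\gamma(w)=e_{k_1}-e_{k_2}+e_{k_3}-\cdots,\qquad a_w=a_{k_1}\cdots a_{k_N},\qquad U_w=U_{k_1}\cdots U_{k_N}.
\]
We call $w$ \emph{closed} if $\gamma(w)=0$, and write $\widetilde w$ for $w$ read backwards. If $w$ and $w'$ are words, then $\widetilde{w'}w$ is closed exactly when $\gamma(w)=\gamma(w')$. With sums running over the words of length $N$ with $\gamma(w)=\gamma$, define
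\begin{equation}\label{eq:G}
c_N(\gamma)=\sum_wa_w,\qquad
G_{N,\gamma}(t)=\sum_w\frac{a_w}{c_N(\gamma)}\,U_{k_1}R_{k_1}^{t/N}\cdots U_{k_N}R_{k_N}^{t/N}.
\end{equation}
Terms with $c_N(\gamma)=0$ are omitted from all formulas involving $G_{N,\gamma}$. The $c_N(\gamma)$ are the Fourier coefficients of the product $S\bar SS\cdots$ of $N$ factors, so $\sum_\gamma c_N(\gamma)^2=\mu_N$. Appending $kk$ to a word shows that $c_{N+2}\geq c_N$. By H\"older's inequality,
\begin{equation}\label{eq:Holder}
\|G_{N,\gamma}(t)\|_{2/\re t}\leq1,\qquad0\leq\re t\leq2.
\end{equation}
Expanding the power gives
\begin{equation}\label{eq:power}
X^m=\sum_\gamma c_m(\gamma)\,\Xi_\gamma\,G_{m,\gamma}(m/q).
\end{equation}
When $\alpha=0$, \eqref{eq:Parseval}, \eqref{eq:Holder} and \eqref{eq:power} already prove \eqref{eq:main}. From now on, $0<\alpha<1$.

\subsection{Defects in H\"older's inequality}
For a word $w=k_1\dots k_N$ and $t\in\C^N$ with $\re t_s\geq0$ and $\sum t_s=2$, let
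\[
\delta(w;t)=1-\re\tr\big(U_{k_1}R_{k_1}^{t_1}\cdots U_{k_N}R_{k_N}^{t_N}\big)\in[0,2].
\]
A \emph{hexagon} is a closed word $h$ of length $6$, and $\delta(h)$ stands for $\delta(h;(\frac13,\dots,\frac13))$. For letters $k,l,j$, not necessarily distinct, let $\delta_{klj}$ be the largest $\delta(h)$ over the hexagons which are rearrangements of $kklljj$. For sets $T$ of two or three letters, put
\[
\delta_{\{k,l\}}=\min_{1\leq j\leq n}\delta_{klj},\qquad\delta_{\{k,l,j\}}=\delta_{klj},\qquad\Delta=\sum_Ta_T^2\,\delta_T.
\]
Here and below, $a_E=\prod_{k\in E}a_k$ for any set $E$, and sums over $T$ run over sets of two or three letters. We write $T\subset w$ if every letter of $T$ occurs in $w$.

The first lemma says that hexagons control all closed words. Its proof uses the analyticity of products of matrix powers on a tube over a simplex, a device going back to Araki \cite{Ar}.

\begin{lemma}\label{lm:loops}
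For every closed word $w$ of length $N$ and every real $t$ as above,
\[
\delta(w;t)\leq CN^6\sum_{T\subset w}\delta_T.
\]
\end{lemma}

\begin{proof}
Since $\|R_l^{1/6}R_j^{2/3}R_k^{1/6}\|_2\leq1$, we have
\[
\big|\tr R_k^{2/3}R_l^{2/3}R_j^{2/3}\big|\leq\|R_k^{1/2}R_l^{1/2}\|_2=\big(1-\tfrac12\|R_k-R_l\|_2^2\big)^{1/2}.
\]
Hence $\|R_k-R_l\|_2^2\leq4\delta_{klj}$ for all $k,l,j$. For each pair $\{k,l\}\subset w$, choose an auxiliary letter $j$ attaining the minimum in the definition of $\delta_{\{k,l\}}$. Let $R$ be the matrix $R_k$ for the first letter of $w$, and let $\eta=4(\sum_{T\subset w}\delta_T)^{1/2}$. Every letter of $w$ and every auxiliary letter then satisfies
\begin{equation}\label{eq:close}
\|R_k-R\|_2\leq\eta.
\end{equation}
For such a letter, every unitary $V$ commuting with $R_k$ has $\|VR-RV\|_2\leq2\eta$. Also,
\begin{equation}\label{eq:Lip}
\|R_k^{1+ix}-R^{1+ix}\|_2\leq(1+|x|)\eta,\qquad x\in\R,
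\end{equation}
because a Lipschitz function acts on Hermitian matrices with the same Lipschitz constant in the Hilbert--Schmidt norm.

Let $u=k_1\dots k_M$ be any word whose letters satisfy \eqref{eq:close}, and set $\theta(u)=\|RU_u-R\|_2$. We claim that for real $t$,
\begin{equation}\label{eq:twosided}
\tfrac14\theta(u)^2-CM^3\eta^2\leq\delta(u;t)\leq\theta(u)^2+CM^3\eta^2.
\end{equation}
Consider first a complex $t$ whose real part is a vertex of the simplex, say $\re t_b=2$. Let $y=\im t$, so that $\sum y_s=0$. Put
\[
V_s=U_{k_s}R_{k_s}^{iy_s},\qquad V'=V_1\cdots V_b,\qquad V''=V_{b+1}\cdots V_M.
\]
Then $\sqrt{2\delta(u;t)}=\|V''V'R_{k_b}-R_{k_b}\|_2$. This is within $2\eta$ of
\[
\|V''V'R-R\|_2=\|V'RV''-(V'')^*RV''\|_2,
\]
which in turn is within $4M\eta$ of $\|V_1\cdots V_MR-R\|_2$. By \eqref{eq:Lip},
\[
\|V_sR^{1+ix}-R^{1+i(x+y_s)}U_{k_s}\|_2\leq(2+|x|+|x+y_s|)\eta.
\]
Using this for $s=M,\dots,1$ gives $\|V_1\cdots V_MR-RU_u\|_2\leq2M(1+\sum|y_s|)\eta$. Altogether,
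\[
\big|\sqrt{2\delta(u;t)}-\theta(u)\big|^2\leq64M^2\Big(1+\sum|y_s|\Big)^2\eta^2\leq128M^3\eta^2\Big(1+\sum y_s^2\Big).
\]
The function $g(t)=5-\re\sum t_s^2$ equals $1+\sum y_s^2$ at such points. It is positive on the whole tube $\{\re t_s\geq0,\ \sum t_s=2\}$ and is at most $5$ at real points. Thus the functions
\[
\delta(u;t)-\theta(u)^2-128M^3\eta^2g(t),\qquad\tfrac14\theta(u)^2-\delta(u;t)-128M^3\eta^2g(t)
\]
are real parts of entire functions, bounded above on the tube, and nonpositive whenever $\re t$ is a vertex. It follows that they are nonpositive on the tube, by induction on the number of nonzero $\re t_s$. Indeed, if two real parts are nonzero, add $\zeta$ to one of these coordinates, subtract it from the other, and apply the maximum principle on the resulting strip of values of $\zeta$. This proves \eqref{eq:twosided}.

It remains to show that $\theta(w)\leq CN^3\eta$. Call a \emph{move} the replacement of consecutive letters $kl$ by $lk$ if $d=1$, and of $klj$ by $jlk$ if $d=2$. Moves preserve closedness. The first letter of a closed word occurs again, at an even position if $d=2$, so moves can bring that occurrence to the second position. The two equal letters can then be deleted without changing the product of the unitaries. In this way $w$ is reduced to the empty word with at most $N^2$ moves.

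A move which involves a repeated letter does not change the product. Any other move changes it from $U_uU_{u'}$ to $U_uU_hU_{u'}$, where $u$ is the part preceding the moved letters. Here $h=lklkjj$, with $j$ the auxiliary letter, if $d=1$, and $h=jlkjlk$ if $d=2$. In both cases $h$ is a hexagon with $\delta(h)\leq\eta^2$, so $\theta(h)\leq C\eta$ by \eqref{eq:twosided}. The move therefore changes $\theta$ by at most
\[
\|RU_u(U_h-I)\|_2\leq\theta(h)+4N\eta\leq CN\eta.
\]
Summing over the moves and applying \eqref{eq:twosided} to $w$ finishes the proof.
\end{proof}

Conversely, the defects of hexagons force a loss in \eqref{eq:Holder}. We fix the notation
\[
t_0=1-\frac1q.
\]

\begin{lemma}\label{lm:gain}
We have
\[
\sum_\gamma c_m(\gamma)^2\big(1-\|G_{m,\gamma}(t_0)\|_{2/t_0}\big)\geq\frac{\mu_{m-3}\Delta}{12m^2}.
\]
\end{lemma}

\begin{proof}
Let $b_\beta=1-\|G_{3,\beta}(1)\|_2$. Hexagons are exactly the words $\widetilde{w'}w$ with $w,w'$ of length $3$ and $\gamma(w)=\gamma(w')$. Each of them is a rearrangement of $kklljj$ for at most six triples $(k,l,j)$. Therefore
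\begin{equation}\label{eq:Delta}
\begin{split}
\Delta&\leq\sum_{k,l,j}a_k^2a_l^2a_j^2\delta_{klj}\leq6\sum_ha_h\delta(h)\\
&=6\sum_\beta c_3(\beta)^2\big(1-\|G_{3,\beta}(1)\|_2^2\big)\leq12\sum_\beta c_3(\beta)^2b_\beta.
\end{split}
\end{equation}
Put $t=3t_0/m\in[1/m,1]$. By polar decomposition, there are a unitary $W$ and $Q\geq0$ with $\|Q\|_2=1$ such that $\|G_{3,\beta}(t)\|_{2/t}=\tr(Q^{2-t}WG_{3,\beta}(t))$. The function
\[
f(z)=1-\re\tr\big(Q^{2-z}WG_{3,\beta}(z)\big)
\]
is harmonic and nonnegative for $0<\re z<2$. Harnack's gradient estimate gives $f'(x)\leq2f(x)/x$ on $(0,1]$, whence
\[
1-\|G_{3,\beta}(t)\|_{2/t}=f(t)\geq t^2f(1)\geq m^{-2}b_\beta.
\]
Splitting off the first three letters of a word, we get
\[
c_m(\gamma)G_{m,\gamma}(t_0)=\sum_\beta c_3(\beta)c_{m-3}(\beta-\gamma)\,G_{3,\beta}(t)\,G_{m-3,\beta-\gamma}(t_0-t).
\]
The scalar weights on the right add up to $c_m(\gamma)$, so H\"older's inequality yields
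\[
c_m(\gamma)\big(1-\|G_{m,\gamma}(t_0)\|_{2/t_0}\big)\geq m^{-2}\sum_\beta c_3(\beta)c_{m-3}(\beta-\gamma)b_\beta.
\]
Multiply by $c_m(\gamma)$, which is at least each of these weights, sum over $\gamma$ and use \eqref{eq:Delta}.
\end{proof}

\subsection{Interpolation}
We use the three lines theorem with the Poisson kernel of the strip, as in Hirschman \cite{Hi}; see \cite{SBT} for other trace inequalities obtained this way. Seen from the point $\alpha$, the line $\{1+i\tau\}$ has harmonic measure $\alpha\,\dd\nu(\tau)$ in the strip $0<\re z<1$, where
\[
\dd\nu(\tau)=\frac{\sin\pi\alpha}{2\alpha(\cosh\pi\tau+\cos\pi\alpha)}\,\dd\tau.
\]
This is an even probability measure. Its density is at most $Ce^{-\pi|\tau|}$ for $|\tau|\geq1$, uniformly in $\alpha$, and
\begin{equation}\label{eq:nu}
\int e^{ix\tau}\dd\nu(\tau)=\frac{\sinh\alpha x}{\alpha\sinh x}\geq\frac1{\cosh x},\qquad x\in\R.
\end{equation}

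Let $\sigma\in\{0,1\}$ be the parity of $m$. For $0\leq\re z\leq1$, define
\[
\phi_z=S^\sigma|S|^{q-z-\sigma}.
\]
Then $\hp_\alpha=c_m$, and replacing $\xi$ by $\bar\xi$ shows that $\overline{\hp_z(\gamma)}=\hp_{\bar z}(\gamma)$. Each $\hp_z$ is supported on the set $\Gamma_\sigma$ of those $\gamma$ with $\sum\gamma_k=\sigma$ (modulo $2$ if $d=1$). Every $\gamma\in\Gamma_\sigma$ has $|\gamma|\equiv m\pmod2$ and equals $\gamma(w)$ for some word of length $|\gamma|$. We may thus set
\[
G_\gamma=G_{\max(m,|\gamma|),\gamma}.
\]
By a \emph{triple} we shall now mean $(\gamma,k,l)$ with $\gamma\in\Gamma_\sigma$ and $1\leq k,l\leq n$. With it we associate $\gamma'=\gamma-e_k+e_l$ and the entire functions
\begin{align*}
L_{\gamma,k,l}(\zeta)&=\tr\big[G_{\gamma'}(t_0+\bar\zeta/q)^*\,B_lB_k\,G_\gamma(t_0-\zeta/q)\big],\\
H_{\gamma,k,l}(\zeta)&=1-\tfrac12\big(L_{\gamma,k,l}(\zeta)+\overline{L_{\gamma,k,l}(\bar\zeta)}\big).
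\end{align*}
We drop the subscripts when the triple is fixed. By H\"older's inequality, $\re H\geq0$ for $|\re\zeta|\leq q-1$, and $H(0)\geq0$ is real. The Schwarz lemma for the half-plane gives $|H'(i\tau)|\leq\frac2{q-1}|H(i\tau)|$. Hence, by Gr\"onwall's inequality,
\begin{equation}\label{eq:H}
|H(i\tau)-H(0)|\leq\big(e^{4|\tau|/m}-1\big)H(0),\qquad\tau\in\R.
\end{equation}

\begin{lemma}\label{lm:interp}
The numbers
\[
J_{\gamma,k,l}=\int\hp_{1+i\tau}(\gamma)\,\overline{\hp_{1+i\tau}(\gamma')}\,H_{\gamma,k,l}(i\tau)\,\dd\nu(\tau)
\]
are real, and
\[
\E|S|^p-\E\|X\|_p^p\geq\alpha\sum_{\gamma,k,l}a_ka_lJ_{\gamma,k,l}.
\]
\end{lemma}

\begin{proof}
Consider the random matrix
\[
v(z)=\sum_{\gamma\in\Gamma_\sigma}\hp_z(\gamma)\,\Xi_\gamma\,G_\gamma(1-z/q),\qquad0\leq\re z\leq1.
\]
The matrices $G_\gamma(1-z/q)$ have a fixed size and operator norm at most $1$. Thus $v$ is a bounded continuous function with values in $L_2(\cS_2)$, analytic inside the strip. By \eqref{eq:power}, $v(\alpha)=X^m$. By \eqref{eq:Parseval} and \eqref{eq:Holder},
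\[
\E\|v(i\tau)\|_2^2\leq\E|\phi_{i\tau}|^2=\E|S|^p.
\]
For $\varepsilon>0$, the function $\E\|(|X|+\varepsilon)^zv(z)\|_2^2$ is bounded and subharmonic. Comparing it at $\alpha$ with its Poisson integral and letting $\varepsilon\to0$, we obtain
\begin{equation}\label{eq:threelines}
\E\|X\|_p^p\leq(1-\alpha)\E|S|^p+\alpha\int\E\|Xv(1+i\tau)\|_2^2\,\dd\nu(\tau).
\end{equation}
For $z=1+i\tau$ we have $Xv(z)=\sum_{\gamma,k}a_k\hp_z(\gamma)\Xi_{e_k-\gamma}B_kG_\gamma(t_0-i\tau/q)$ and $\E|S|^p=\E|\bar S\phi_z|^2$. Parseval's identity, applied to both, gives
\[
\E|S|^p-\E\|Xv(z)\|_2^2=\sum_{\gamma,k,l}a_ka_l\,\hp_z(\gamma)\overline{\hp_z(\gamma')}\,\big(1-L_{\gamma,k,l}(i\tau)\big).
\]
The sum of the absolute values of the terms is bounded in $\tau$, so we may integrate termwise. Changing the sign of $\tau$ conjugates $\hp_z(\gamma)\overline{\hp_z(\gamma')}$, and $\nu$ is even. Hence the real part of the integral of each term is $a_ka_lJ_{\gamma,k,l}$. Now use \eqref{eq:threelines}.
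\end{proof}

\subsection{Fourier coefficients}
This subsection involves only scalars. Given $\beta\in\Gamma$, let $\rho_1,\dots,\rho_n\in[0,1]$ be independent of each other and of the $\xi_k$, with the following laws. If $\beta_k=0$, then $\rho_k=1$. Otherwise, $\rho_k$ is uniform when $d=1$, and $\rho_k^2$ has density $b(1-x)^{b-1}$ with $b=|\beta_k|$ when $d=2$. In the latter case,
\begin{equation}\label{eq:rho}
\E\rho_k^{2j}=\binom{b+j}{b}^{-1},\qquad j=0,1,\dots.
\end{equation}
Set
\[
S_\beta=\sum a_k\rho_k\xi_k,\qquad\lambda_\beta=(\E|S_\beta|^2)^{1/2}\leq1.
\]
We write $\beta\preceq\gamma$ if each $\beta_k$ lies between $0$ and $\gamma_k$, and then $\binom\gamma\beta=\prod\binom{|\gamma_k|}{|\beta_k|}$. Finally, let
\[
P_N(x)=d^{-N}\prod_{s=1}^N(x-N+\ell_s),\qquad\ell_s=d\lceil s/d\rceil\in\{s,s+1\}.
\]

\begin{lemma}\label{lm:Fourier}
Let $\beta\in\Gamma_\sigma$ with $|\beta|=N\leq m-2$, and let $0\leq\re z\leq1$. Then
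\begin{align}
\hp_z(\beta)&=\frac{a^\beta}{\beta!}P_N(q-z)\,\E|S_\beta|^{q-z-N},\label{eq:coeff}\\
\sum_{\gamma\succeq\beta}\binom\gamma\beta|\hp_z(\gamma)|^2&\leq\Big(\frac{a^\beta}{\beta!}\Big)^2|P_N(q-z)|^2\,\E|S_\beta|^{2(q-\re z-N)}.\label{eq:Bessel}
\end{align}
\end{lemma}

\begin{proof}
For $d=1$ and $\rho$ uniform on $[0,1]$, we have $\E\xi g(x+a\xi)=a\E g'(x+a\rho\xi)$. For $d=2$, $M\geq b\geq1$ and $\rho$ as in \eqref{eq:rho}, the corresponding identity is
\[
\E\bar\xi^Mg(x+a\xi)=\frac{a^b}{b!}\E\big[(\rho\bar\xi)^{M-b}\,\partial^bg(x+a\rho\xi)\big],
\]
where $\partial$ is the Wirtinger derivative. It follows from \eqref{eq:rho} when $g(x+y)$ is a monomial in $y$ and $\bar y$, and by approximation for all $g$ of class $C^b$. Conjugation gives the analogous identity with $\xi^M$ and $\bar\partial$.

We apply these identities in each variable with $\beta_k\neq0$ to the $C^N$ function $g(y)=y^\sigma|y|^{q-z-\sigma}$. The derivative which appears is $g^{(N)}$ if $d=1$ and $\partial^{(N+\sigma)/2}\bar\partial^{(N-\sigma)/2}g$ if $d=2$. In both cases it equals $P_N(q-z)|y|^{q-z-N}$. Thus, for $\gamma\succeq\beta$,
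\[
\hp_z(\gamma)=\frac{a^\beta}{\beta!}P_N(q-z)\,\E_\rho\Big[\prod_k\rho_k^{|\gamma_k-\beta_k|}\cdot\E_\xi\big(\xi^{\beta-\gamma}|S_\beta|^{q-z-N}\big)\Big].
\]
The case $\gamma=\beta$ is \eqref{eq:coeff}. The product of the radii has second moment $\binom\gamma\beta^{-1}$. So \eqref{eq:Bessel} follows from the Cauchy--Schwarz inequality in $\rho$ and Bessel's inequality in $\xi$.
\end{proof}

The next moment comparison is of a familiar kind (compare \cite{NO}). We include the short proof.

\begin{lemma}\label{lm:moments}
For $\beta\in\Gamma$ and integers $j\geq1$, we have $\E|S_\beta|^{2j}\leq2j\lambda_\beta^2\,\E|S_\beta|^{2j-2}$. Moreover, for real $t\geq1$,
\[
\lambda_\beta\leq\frac{\E|S_\beta|^{t+1}}{\E|S_\beta|^t}\leq\sqrt{t+4}\,\lambda_\beta.
\]
\end{lemma}

\begin{proof}
Let $\omega_j=(2j)!$ if $d=1$ and $\omega_j=j!^2$ if $d=2$. Expanding, we get $\E|S_\beta|^{2j}=\omega_jF_j$, where
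\[
F_j=\sum_{j_1+\dots+j_n=j}\ \prod_kg_k(j_k),\qquad g_k(j)=\frac{a_k^{2j}\E\rho_k^{2j}}{\omega_j}.
\]
With $b=|\beta_k|$, the number $g_k(j)$ equals $a_k^{2j}/(2j+b)!$ if $d=1$ and $a_k^{2j}b!/(j!(j+b)!)$ if $d=2$. In both cases $jg_k(j)\leq g_k(1)g_k(j-1)$. Hence $jF_j\leq F_1F_{j-1}$, which gives the first claim. By the log-convexity of moments, the ratio in the second claim is nondecreasing in $t$. It is at least $\lambda_\beta$ at $t=1$, and at most $\sqrt{2j}\,\lambda_\beta$ at $t=2j-2$.
\end{proof}

\subsection{Low and high frequencies}
Fix an even integer $r$ with $m^{3/4}\leq r\leq m^{3/4}+2$. Call a triple \emph{low} if $|\gamma|,|\gamma'|\leq m-r$, and \emph{high} otherwise. Both $|\gamma|$ and $|\gamma'|$ have the parity of $m$ and they differ by at most $2$, so a high triple has $|\gamma|,|\gamma'|\geq m-r$.

The growth of $P_N$ along vertical lines will be measured by
\[
\Lambda(\tau)=\prod_{u=r}^m\Big(1+\frac{\tau^2}{u^2}\Big).
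\]
We have $e^{4|\tau|/m}\leq e^{16}\prod_{u>m}(1+\tau^2/u^2)$. This is clear if $|\tau|\leq4m$, and otherwise at least $|\tau|/2$ of the factors are at least $2$. The product over all $u\geq1$ equals $\sinh(\pi\tau)/(\pi\tau)$. Dividing out the factor with $u=1$, we get $e^{4|\tau|/m}\Lambda(\tau)\leq C(1+|\tau|)^{-3}e^{\pi|\tau|}$. Therefore
\begin{equation}\label{eq:Lambda}
\int e^{4|\tau|/m}\Lambda\,\dd\nu\leq C,\qquad\int_{|\tau|\geq\sqrt r}e^{4|\tau|/m}\Lambda\,\dd\nu\leq\frac Cr.
\end{equation}

\begin{lemma}\label{lm:low}
Every low triple has $J_{\gamma,k,l}\geq0$. If in addition $k=l$, then
\[
J_{\gamma,k,k}\geq cm^{-4}c_m(\gamma)^2H_{\gamma,k,k}(0).
\]
\end{lemma}

\begin{proof}
Let $N=|\gamma|$ and $t=q-1-N\in[r-1,m]$. Let $Y$ be a positive random variable whose law is that of $|S_\gamma|$ reweighted by $|S_\gamma|^t$. By \eqref{eq:coeff}, $\hp_1(\gamma)>0$ and
\[
\hp_{1+i\tau}(\gamma)=\hp_1(\gamma)\prod_{s=1}^N\Big(1-\frac{i\tau}{u_s}\Big)\,\E Y^{-i\tau},\qquad u_s=t+\ell_s\geq m-N+s-1.
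\]
The lower bounds for the $u_s$ are distinct integers in $[r,m]$. Define $u_s'$ and $Y'$ in the same way from $\gamma'$, with $Y'$ independent of $Y$. Then
\[
J_{\gamma,k,l}=\hp_1(\gamma)\hp_1(\gamma')\int\E(Y'/Y)^{i\tau}\,\Psi(\tau)H(i\tau)\,\dd\nu(\tau),
\]
where $\Psi(\tau)=\prod(1-i\tau/u_s)\prod(1+i\tau/u_s')$ satisfies $|\Psi|\leq\Lambda$.

Since $\ell_{s+2}=\ell_s+2$, the lists $(u_s)$ and $(u_s')$ agree except that one may have two extra entries. Hence $|\sum1/u_s-\sum1/u_s'|\leq2/r$. The sums of $u_s^{-2}$ and of $(u_s')^{-2}$ are also at most $2/r$. Taking logarithms, we find that $|\Psi(\tau)-1|\leq C(1+\tau^2)/r$ for $|\tau|\leq\sqrt r$. Combining this with \eqref{eq:H}, and using \eqref{eq:Lambda} for larger $|\tau|$, we get
\[
\int|\Psi(\tau)H(i\tau)-H(0)|\,\dd\nu(\tau)\leq\frac CrH(0).
\]
Each coordinate of $\gamma'$ differs from that of $\gamma$ by at most $1$, so $\frac13\leq\lambda_\gamma^2/\lambda_{\gamma'}^2\leq3$. Lemma \ref{lm:moments} gives $\E Y\leq C\sqrt m\,\lambda_\gamma$ and $\E Y^{-1}\leq\lambda_\gamma^{-1}$, and similarly for $Y'$. By \eqref{eq:nu} and Jensen's inequality,
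\[
\int\E(Y'/Y)^{i\tau}\dd\nu(\tau)\geq\frac{2}{\E(Y'/Y+Y/Y')}\geq\frac c{\sqrt m}.
\]
As $r\geq m^{3/4}$ and $m$ is large, we conclude that
\[
J_{\gamma,k,l}\geq cm^{-1/2}\,\hp_1(\gamma)\hp_1(\gamma')H(0)\geq0.
\]
For the second claim, use \eqref{eq:coeff} once more:
\[
\frac{c_m(\gamma)}{\hp_1(\gamma)}=\frac{\hp_\alpha(\gamma)}{\hp_1(\gamma)}=\prod_{s=1}^N\Big(1+\frac{1-\alpha}{u_s}\Big)\,\E Y^{1-\alpha}\leq\frac{m}{m-N}\cdot C\sqrt m\leq Cm^{3/2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lm:high}
For $0\leq\re z\leq1$, we have
\[
\sum_{(\gamma,k,l)\ \mathrm{high}}a_ka_l\,|\hp_z(\gamma)\hp_z(\gamma')|\,H_{\gamma,k,l}(0)\leq2^{-m/2}\,\Lambda(\im z)\,\mu_{m-3}\Delta.
\]
\end{lemma}

\begin{proof}
Denote the left hand side by $\Sigma$ and let $N=m-r$. For a set $E$ of letters, put
\[
\cD(E)=\sum_Ta_{T\setminus E}^2\,\delta_T,
\]
and write $\cD(\gamma)$ for $\cD(\supp\gamma)$.

\emph{Step 1: a bound on $H(0)$.}
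By \eqref{eq:G}, $G_\gamma$ is an average over a random word $w$. If a set $K$ of letters is disjoint from $\supp\gamma$, then
\[
\mathbb P(K\subset w)\leq m^{2|K|}a_K^2.
\]
Indeed, if $|\gamma|\geq m$, then $w$ uses only letters from $\supp\gamma$. Otherwise $w$ has length $m$, and a letter of $K$ which occurs in $w$ does so at two positions, of opposite parity if $d=2$. These positions can be chosen in at most $m^{2|K|}$ ways. For each choice, the total weight of the admissible fillings of the other positions is $c_{m-2|K|}(\gamma)\leq c_m(\gamma)$.

The number $H_{\gamma,k,l}(0)$ is the average of $\delta(\widetilde{w'}lkw;t)$, with real $t$, over independent words $w$ and $w'$ attached to $\gamma$ and $\gamma'$. The word $\widetilde{w'}lkw$ is closed because $\gamma(lw')=\gamma(kw)$. For a high triple, its length is at most $5|\gamma|$, and $m\leq2|\gamma|$. The set $E=\supp\gamma\cup\{k,l\}$ contains $\supp\gamma'$. Dividing the letters of $T\setminus E$ between $w$ and $w'$, we see that $T\subset\widetilde{w'}lkw$ with probability at most $8m^6a_{T\setminus E}^2$. Lemma \ref{lm:loops} now gives
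\begin{equation}\label{eq:H0}
H_{\gamma,k,l}(0)\leq C|\gamma|^{12}\,\cD(\supp\gamma\cup\{k,l\}).
\end{equation}

\emph{Step 2: summation over $k$ and $l$.}
We have
\[
2|\hp_z(\gamma)\hp_z(\gamma')|\leq\frac{a^{\gamma'}}{a^\gamma}|\hp_z(\gamma)|^2+\frac{a^\gamma}{a^{\gamma'}}|\hp_z(\gamma')|^2,\qquad
a_ka_l\frac{a^{\gamma'}}{a^\gamma}\leq a^2_{\{k,l\}\setminus\supp\gamma}.
\]
The involution $(\gamma,k,l)\mapsto(\gamma',l,k)$ preserves both $H(0)$ and the set of high triples, so the two terms in the first bound contribute equally. Since $\sum a_k^2=1$ and $|T|\leq3$, every set $E$ satisfies
\[
\sum_ka^2_{\{k\}\setminus E}\,\cD(E\cup\{k\})\leq(|E|+4)\,\cD(E).
\]
Using this twice together with \eqref{eq:H0}, we obtain
\begin{equation}\label{eq:Sigma}
\Sigma\leq C\sum_{|\gamma|\geq N}|\gamma|^{14}\,\cD(\gamma)\,|\hp_z(\gamma)|^2.
\end{equation}

\emph{Step 3: reduction to $|\beta|=N$.}
In the rest of the proof, $\beta$ ranges over the elements of $\Gamma_\sigma$ with $|\beta|=N$. We claim that for $\gamma\in\Gamma_\sigma$ with $|\gamma|=N+2x$ and $x\geq0$,
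\begin{equation}\label{eq:count}
|\gamma|^{14}\,\cD(\gamma)\leq Cm^{14}\sum_{\beta\preceq\gamma}\binom\gamma\beta\cD(\beta).
\end{equation}
View $\gamma$ as a collection of $|\gamma|$ distinguishable signed letters, so that $\binom\gamma\beta$ counts the subcollections of type $\beta$. Given $T$, mark one copy of each letter of $T\cap\supp\gamma$. Discard $2x$ unmarked items, $x$ of each sign if $d=2$. What remains has a type $\beta$ of the required kind, with $T\setminus\supp\beta=T\setminus\supp\gamma$. As $N$ is large, the number of ways to do this is at least
\[
\binom{x+14}{14}\geq c(x+1)^{14}\geq c(|\gamma|/m)^{14}.
\]
This proves \eqref{eq:count}.

The numbers $q-\re z-N+\ell_s$ lie in $[r+s-1,r+s+2]$, so
\[
|P_N(q-z)|^2\leq d^{-2N}(m+2)!^2\,\Lambda(\im z).
\]
By Lemma \ref{lm:moments}, the moment in \eqref{eq:Bessel} is at most $(2r+2)^{r+1}$. Thus \eqref{eq:Sigma}, \eqref{eq:count} and \eqref{eq:Bessel} give
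\begin{equation}\label{eq:Sigma2}
\Sigma\leq m^{Cr}d^{-2N}\,m!^2\,\Lambda(\im z)\sum_\beta\Big(\frac{a^\beta}{\beta!}\Big)^2\cD(\beta).
\end{equation}

\emph{Step 4: the exponential gain.}
Let $Q_j$ be the sum of $(a^\kappa/\kappa!)^2$ over all $\kappa\in\Gamma$ with nonnegative coordinates and $|\kappa|=j$. Expanding $\E|S|^{2j}$, we see that $\mu_j\geq(2j)!\,2^{-j}Q_j$ if $d=1$ and $\mu_j=j!^2Q_j$ if $d=2$. Since $\binom{2j}j\geq4^j/(2j+1)$, in both cases
\[
Q_j\leq(2j+1)\Big(\frac d2\Big)^j\frac{\mu_j}{j!^2}.
\]
At most $d^N$ vectors $\beta$ share the same vector $\kappa$ of absolute values. For fixed $T$, group these $\kappa$ according to $K=T\cap\supp\kappa$, and subtract $1$ from the coordinates in $K$. This yields
\[
\sum_\beta\Big(\frac{a^\beta}{\beta!}\Big)^2\cD(\beta)\leq d^N\sum_Ta_T^2\delta_T\sum_{K\subset T}Q_{N-|K|}
\leq m^{Cr}\,\frac{d^{2N}\,2^{-m}}{m!^2}\,\mu_{m-3}\Delta,
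\]
where we used $m-r-3\leq N-|K|\leq m-3$. By \eqref{eq:Sigma2}, $\Sigma\leq m^{Cr}2^{-m}\Lambda(\im z)\mu_{m-3}\Delta$. The lemma follows because $r\log m=o(m)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
By \eqref{eq:H}, Lemma \ref{lm:high} with $z=1+i\tau$, and \eqref{eq:Lambda},
\begin{equation}\label{eq:highsum}
\sum_{\mathrm{high}}a_ka_l|J_{\gamma,k,l}|\leq C2^{-m/2}\mu_{m-3}\Delta.
\end{equation}
For the low triples, note that H\"older's inequality gives
\[
H_{\gamma,k,k}(0)=1-\|B_kG_\gamma(t_0)\|_2^2\geq1-\|G_\gamma(t_0)\|_{2/t_0}.
\]
Hence, by Lemma \ref{lm:gain},
\[
\sum_{\gamma,k}a_k^2c_m(\gamma)^2H_{\gamma,k,k}(0)\geq\frac{\mu_{m-3}\Delta}{12m^2}.
\]
By Lemma \ref{lm:high} with $z=\alpha$, the high triples contribute at most $2^{-m/2}\mu_{m-3}\Delta$ to this sum. Lemma \ref{lm:low} therefore shows that
\begin{equation}\label{eq:lowsum}
\sum_{\mathrm{low}}a_ka_lJ_{\gamma,k,l}\geq cm^{-4}\Big(\frac1{12m^2}-2^{-m/2}\Big)\mu_{m-3}\Delta.
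\end{equation}
Once $m$ exceeds an absolute constant, the right hand side of \eqref{eq:lowsum} is at least that of \eqref{eq:highsum}. Lemma \ref{lm:interp} then gives $\E\|X\|_p^p\leq\E|S|^p$.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:fail}}
For $x>0$, take
\[
A_1=\begin{pmatrix}x&0\\0&-x\end{pmatrix},\qquad A_2=\begin{pmatrix}0&x\\x&0\end{pmatrix},\qquad A_3=I,
\]
and let $M=I+\xi_1A_1+\xi_2A_2$. After factoring out $\xi_3$, the left hand side of \eqref{eq:main} minus the right hand side equals $2F(x)$, where
\[
F(x)=\tfrac12\E\|M\|_p^p-\E|1+x(\xi_1+\xi_2)|^p.
\]

\emph{Case $d=1$.}
The eigenvalues of $M$ are $1\pm\sqrt2x$. With $g(y)=\frac12(|1+y|^p+|1-y|^p)$, we get
\[
F(x)=g(\sqrt2x)-\frac{1+g(2x)}2=-4\binom p4x^4+O(x^6).
\]
For small $x$, this is positive if $2<p<3$ and negative if $1<p<2$. For $p=1$, we have $F(1/\sqrt2)=(1-\sqrt2)/2<0$.

\emph{Case $d=2$.}
Let $q=p/2$. The eigenvalues of $M^*M$ are $b\pm\sqrt D$, where
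\[
b=1+2x^2,\qquad D=b^2-|1-x^2(\xi_1^2+\xi_2^2)|^2.
\]
We have $\E D=4x^2+2x^4$ and $\E D^2=20x^4+O(x^6)$. The binomial series gives
\begin{align*}
\tfrac12\E\|M\|_p^p&=1+2q^2x^2+\Big[(8q-10)\binom q2+20\binom q4\Big]x^4+O(x^6),\\
\E|1+x(\xi_1+\xi_2)|^p&=1+2q^2x^2+6\binom q2^2x^4+O(x^6).
\end{align*}
Therefore
\[
F(x)=-\frac{p^2(p-2)(p-4)}{24}x^4+O(x^6).
\]
For small $x$, this is positive if $2<p<4$ and negative if $1\leq p<2$.\hfill$\square$

\section{Concluding remarks}

\subsection{Basic sequences and independent sums}
Let $\mathbb K=\R$ if $d=1$ and $\mathbb K=\C$ if $d=2$. As in \cite{JT}, a sequence $(x_k)$ is $\mathbb K$-$1$-unconditional if the norm of $\sum b_kx_k$, with $b_k\in\mathbb K$, depends only on the numbers $|b_k|$. Inequality \eqref{eq:functions} implies that $(\xi_k)$ dominates every normalised sequence of this kind in $L_p$ \cite{Sch,JT}. Part (i) below extends this to Schatten classes of large exponent.

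\begin{corollary}\label{cor}
Let $d\in\{1,2\}$ and $p\geq p_0$.

(i) If $(x_k)$ is a $\mathbb K$-$1$-unconditional sequence of unit vectors in $\cS_p$, then for all $b_1,\dots,b_n\in\mathbb K$,
\[
\Big\|\sum b_kx_k\Big\|_p^p\leq\E\Big|\sum b_k\xi_k\Big|^p.
\]

(ii) If $2\leq s\leq p$ and $A_1,\dots,A_n\in\cS_s$, then
\[
\E\Big\|\sum\xi_kA_k\Big\|_s^p\leq\E\Big|\sum\xi_k\|A_k\|_s\Big|^p.
\]

(iii) Let $2\leq s\leq p$ and let $Z_1,\dots,Z_n$ be independent random elements of $\cS_s$, independent of the $\xi_k$, such that $\xi_kZ_k$ has the same law as $Z_k$. Then
\[
\E\Big\|\sum Z_k\Big\|_s^p\leq\E\Big|\sum\xi_k\|Z_k\|_s\Big|^p.
\]
\end{corollary}

\begin{proof}
For (i), apply Theorem \ref{thm:main} to $A_k=b_kx_k$. For (ii), we may assume that all $A_k$ are nonzero. Theorem \ref{thm:fail} forces $p_0\geq4$, so the $1$-homogeneous function \eqref{eq:Phi} is concave by \cite{Sch,JT}. Hence there are $w_k>0$ such that $\Phi(x)\leq\sum w_kx_k$ on $\R_+^n$, with equality at $x_k=\|A_k\|_s^p$. By Theorem \ref{thm:main}, the map $(Y_k)\mapsto\sum\xi_kY_k$ is a contraction from the weighted space $\ell_p^n(w;\cS_p)$ to $L_p(\cS_p)$. The same holds with $\cS_2$ in place of $\cS_p$, because a separable Hilbert space embeds isometrically in $\cS_p$ as a column. Complex interpolation \cite[Theorems 4.1.2 and 5.1.2]{BL} gives it for $\cS_s$, and (ii) follows. Part (iii) is (ii) applied conditionally on the $Z_k$.
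\end{proof}

\subsection{The remaining exponents}
We leave \eqref{eq:main} open for exponents which are not even integers and lie in $[3,p_0)$ when $d=1$, or in $(4,p_0)$ when $d=2$. Our proof absorbs large subexponential factors into $2^{-m}$, so tracking its constants would not close this gap.

There is some evidence for the threshold $3$ when $d=1$. Kumar and Meka \cite[Theorem 9]{KM} proved that if $f\in C^2(\R)$ has a convex second derivative, and Hermitian matrices $Y$ and $Z$ have orthonormal eigenvectors $u_k$ and $v_l$ with eigenvalues $y_k$ and $z_l$, then
\[
\tr f(Y+Z)\leq\sum_{k,l}|\langle u_k,v_l\rangle|^2f(y_k+z_l).
\]
For $p\geq3$, $a>0$ and a Hermitian unitary $U$, it follows that $\E\|Y+a\xi_1U\|_p^p\leq\E\|Y+a\xi_1I\|_p^p$. Replacing the matrices $B_k$ one at a time, we see that \eqref{eq:main} holds for $d=1$ and all $p\geq3$ whenever every $A_k$ is a multiple of a unitary matrix. The matrices in the proof of Theorem \ref{thm:fail} are of this form, so within this class the threshold is exactly $3$.

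\end{document}
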